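# Conformal Thresholds After a Model Update: Minimax Coverage Rates Under Calibration Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated question-answering service calibrates its conformal threshold on private labeled examples and later replaces its language model. Dubey and Huo (2026a) show that keeping the threshold costs coverage of order at most $\sqrt\varepsilon$, where $\varepsilon$ bounds the models' Kullback–Leibler (KL) error. We determine how far any protocol can improve this bound. The nodes may send an arbitrary summary of limited length before the update. The hub then sets a threshold using that summary, both models, and unlimited unlabeled data. We find the minimax coverage error up to constants, jointly in the two KL errors, the score density, the sample size, and the bit budget.

When scores are averaged over two or more nodes, the square root is optimal, even if the new model is exact. A summary as long as $k$ examples lowers the error only to $\sqrt{\varepsilon/k}$ times the square root of a logarithm, and the logarithm is necessary. With a single scoring context, matching quantiles on pseudo-labeled probes lowers the error to order $\varepsilon$ with no further uplink. No summary improves on this order until it is as long as about $\varepsilon^{-1}\log(1/\varepsilon)$ examples. If only the marginal score densities are bounded, the exponents $1/2$ and $1$ become $1/3$ and $2/3$.

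## 1 Introduction

Organizations that share a language model but not their records update the model more often than they would like to recalibrate it. Each recalibration sends every labeled question through every node again, over links that may be slow or unavailable. Skipping it has a measurable price: in one model swap, calibrating on the outgoing model's scores raised the miss rate to $0.164$ against a target of $0.10$ (Dubey and Huo, 2026c).

Dubey and Huo (2026a, Corollary 4.6) bound this price by the square root of the training error. That corollary links their training protocol to their answering protocol, Federated Conformal Retrieval-Augmented Generation (FC-RAG). It concerns one rule, which leaves the threshold unchanged, and it has no converse. The hub could do more. It holds both models and unlabeled probes, and it could have requested a calibration summary designed to survive updates.

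We treat the choice of summary and threshold as a minimax problem and solve it up to constants (Table 1).

**Table 1.** Averaging over nodes decides whether the square root can be improved. Entries are exact orders of the coverage error when both KL errors are at most $\varepsilon$, the density bound is fixed, and sampling error is negligible. The summary is as long as $k-1$ examples, and $\Lambda\asymp\log(2+\min\{k,1/\varepsilon\})$.

| Rule | Conditional density bound (Dubey and Huo's assumption) | Marginal density bound |
|---|---|---|
| Keep the threshold | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ |
| Best protocol, two or more scoring nodes | $\sqrt{\varepsilon\Lambda/k}$ | $\varepsilon^{1/3}/\sqrt k$ |
| Best protocol, one scoring node | $\min\{\varepsilon,\sqrt{\varepsilon\Lambda/k}\}$ | $\min\{\varepsilon^{2/3},\varepsilon^{1/3}/\sqrt k\}$ |

**Contributions.**

1. **The square-root bound is attained, and it needs its density assumption (Section 4.1).** Under an ordinary density bound, keeping the threshold can cost a cube root.
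2. **With one scoring context, the bound can be squared at no uplink cost (Section 4.2).** Under the same assumptions, a transferred threshold has error of order $\sqrt{\varepsilon_A\varepsilon_B}$ in place of $\sqrt{\varepsilon_A}+\sqrt{\varepsilon_B}$.
3. **Matching bounds hold at every calibration budget (Section 4.3).** The lower bounds cover all randomized interactive protocols and need only eight candidate answers.

The results are worst-case rates. We do not optimize constants or report experiments.

## 2 Problem formulation

### 2.1 Setting

**Scores.** A labeled example is $(X,Y)\sim P$, where $X\sim\mu$ contains the query and all retrieved passages and $Y$ lies in a finite candidate set. Scoring node $i\le K$ sees a *view* $X_i$, a function of $X$. When $K=1$, the view is $X$ itself. Here $K$ counts the nodes that score a query, however many took part in training.

A model $M$ maps each view to a distribution over the candidates. As in FC-RAG, its score, the oracle score, and their difference are
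$$s_M=-\frac1K\sum_i\log M(Y\mid X_i),\qquad s^\circ=-\frac1K\sum_i\log P(Y\mid X_i),\qquad \Gamma_M=s_M-s^\circ .$$
Thus $\mathbb E\Gamma_M$ is the node-averaged KL error. A threshold $q$ has coverage $F_M(q)=P(s_M\le q)$.

**Assumptions.** The old model $A$ and the new model $B$ are fixed independently of the calibration data. They satisfy $\mathbb E\Gamma_A\le\varepsilon_A$ and $\mathbb E\Gamma_B\le\varepsilon_B$, with $\varepsilon_A,\varepsilon_B\in(0,1]$. Write $\varepsilon_-$ and $\varepsilon_+$ for the smaller and larger bound, and call a model with bound $\varepsilon_-$ the *better model*. For a given $f\ge1$, we assume one of the following for both $M=A$ and $M=B$.

- **(D1)** *Conditional density.* Given $\Gamma_M$, the score $s^\circ$ has density at most $f$.
- **(D2)** *Marginal density.* The score $s_M$ has density at most $f$.

Condition (D1) is the hypothesis of Dubey and Huo's corollary. It implies (D2), which is their condition (B5).

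**Communication budget.** The nodes hold $n$ i.i.d. calibration examples. Each has a public part and a private part of $\ell$ bits that includes the label. The public part may be real-valued, which allows scores to have densities. The hub receives all public parts and all old scores for free.

Before the update, the nodes and the hub may interact and share randomness. The nodes send at most $B_{\rm cal}$ bits in total, so their transcript takes at most $2^{B_{\rm cal}}$ values. The protocol may depend on $\mu$, the views, $A$, and the numerical parameters. Knowledge of $\mu$ represents unlimited unlabeled probes. The hub then receives $B$ and outputs $\hat q$ without further communication.

**Risk.** The minimax coverage error at level $\alpha$ is
$$\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\,\bigl|F_B(\hat q)-(1-\alpha)\bigr|,$$
where the supremum is over all laws, views, and models satisfying the assumptions. The absolute value is inside the expectation because randomizing between $\hat q=\pm\infty$ would give exact average coverage.

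**Notation.** Put $\eta=\min\{1,f\sqrt{\varepsilon_+}\}$ and $k=1+B_{\rm cal}/\ell$, and define:

| | $\kappa$ | $\delta$ | $\Psi$ | $\Lambda$ |
|---|---|---|---|---|
| (D1) | $1$ | $\eta$ | $\eta\sqrt{\varepsilon_-}$ | $\log(2+\min\{k,1/\eta\})$ |
| (D2) | $2$ | $\eta^{2/3}$ | $\eta^{1/3}\sqrt{\varepsilon_-}$ | $1$ |

In both cases $\delta^{\kappa+1}=\eta^2$, $\varepsilon_-\le\Psi$, and $\Lambda\ge1$. Constants $C$ are absolute, and constants $c>0$ depend only on $\alpha$.

### 2.2 Problems

- **P1.** *How much coverage can an unchanged threshold lose?* (Section 4.1.)
- **P2.** *Can the hub repair the threshold from unlabeled probes?* (Section 4.2.)
- **P3.** *What is the best use of $B_{\rm cal}$ bits sent before the new model is known?* (Section 4.3.)

## 3 Method: two ways to update a threshold

### 3.1 Probe transfer

For $K=1$, the hub labels its probes by sampling from the better model $R$. This gives the law $\tilde P=\mu\otimes R$ and the functions $G_M(x)=\tilde P(s_M\le x)$. Given the old threshold $q$, the hub outputs a real $q'$ with
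$$|G_B(q')-G_A(q)|\le2\varepsilon_- .$$
Appendix A.2 shows that such a $q'$ exists. Errors in the pseudo-labels affect both sides and largely cancel.

### 3.2 Weighted forwarding

For any $K$, the hub can request examples whose old scores lie near the threshold. Put
$$\sigma=n^{-1/2}+\delta\sqrt{\Lambda/k},\qquad r=\delta^2/\sigma .$$
If $\sigma>\delta/10$, it outputs the empirical $(1-\alpha)$-quantile of the old scores. Otherwise $k,n\ge100$, and it proceeds as follows.

1. From the first $\lfloor n/2\rfloor$ old scores, form the empirical distribution function $\hat F_A$ and its $(1-\alpha)$-quantile $q$.
2. For each of the other $n'$ examples, put $\Delta_j=|\hat F_A(s_{A,j})-(1-\alpha)|$. Select example $j$ independently with probability
$$p_j=\min\Bigl\{1,\frac{k\,\delta^{\kappa-1}}{32\,n\Lambda(\Delta_j+\delta)^\kappa}\Bigr\}\mathbf 1\{\Delta_j\le r\}.$$
If more than $k/2$ are selected, request none and output $q$. Otherwise request their private parts, which costs at most $k\ell/2\le B_{\rm cal}$ bits.
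3. After the update, compute the nondecreasing function
$$\hat F_B(x)=\frac1{n'}\Bigl[\sum_j\mathbf 1\{s_{A,j}\le q\}+\sum_{j\text{ selected}}\frac{\mathbf 1\{s_{B,j}\le x\}-\mathbf 1\{s_{A,j}\le q\}}{p_j}\Bigr]$$
and $\tilde q=\inf\{x:\hat F_B(x)\ge1-\alpha\}\in[-\infty,\infty]$. If $r\ge1$, output $\tilde q$. Otherwise output its projection onto $[q-r/f,\,q+r/f]$.

## 4 Theoretical results

Upper bounds are proved in Appendix A and hold for all parameters of Section 2. Lower bounds are proved in Appendix B under

- **(L)** $\ \alpha\in(0,1/4)$, $\ f\ge40$, and $\ \ell\ge3\log_2n+16$.

### 4.1 The cost of keeping the threshold (P1)

**Proposition 4.1 (Reuse).** *For every $K$, $\sup_q|F_B(q)-F_A(q)|\le C\delta$. Under (L), some instance has a threshold $q$ with $F_A(q)=1-\alpha$ and $F_B(q)\le1-\alpha-c\delta$.*

The upper bound under (D1) is due to Dubey and Huo (2026a). The examples show that its order is attained and that it fails under (D2).

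### 4.2 From probes to second-order coverage (P2)

**Theorem 4.2 (Probe transfer).** *If $K=1$, then for all real $q,q'$,*
$$|F_B(q')-F_A(q)|\le2\,|G_B(q')-G_A(q)|+C\Psi .$$

Under (D1), probe transfer therefore changes coverage by at most $Cf\sqrt{\varepsilon_A\varepsilon_B}$. The bound is uniform in $q$, so it applies to a random split-conformal threshold. Estimating $G_A$ and $G_B$ from $m$ probes adds $O(m^{-1/2})$ in expectation.

A common bound on the two training risks thus passes into coverage without a square root. For instance, a risk of order $4^{-b}$ from $b$-bit logits costs coverage of order $4^{-b}$ in place of $2^{-b}$.

### 4.3 The value of the calibration budget (P3)

**Theorem 4.3 (Minimax law).** *Under (L) and either density condition, $c\,\mathcal R\le\mathcal E\le C\,\mathcal R$, where*
$$\mathcal R=\begin{cases}n^{-1/2}+\delta\sqrt{\Lambda/k},&K\ge2,\\[4pt] \min\{n^{-1/2},\sqrt{\varepsilon_-}\}+\min\{\delta\sqrt{\Lambda/k},\ \Psi\},&K=1.\end{cases}$$
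*The lower bounds use eight candidates. For $K\ge2$ they hold even when the better model equals the oracle at every node.*

For averaged scores, keeping the threshold is optimal up to a constant whenever $B_{\rm cal}=O(\ell)$. Probes do not help because each node's prediction can be exact for its own view while the answer also depends on an interaction between views. Neither model predicts that interaction, and unlabeled data do not reveal it.

For one scoring context, the risk is flat over a long range of budgets. Under (D1), no summary improves on the order of probe transfer until $B_{\rm cal}$ reaches order $\ell\Lambda/\varepsilon_-$.

The factor $\Lambda$ is the price of not knowing the update in advance. At a given KL error, a new model can move many scores slightly or a few scores far. The summary must prepare for about $\Lambda$ different distances.

## 5 Related work

**Coverage after a model update.** The closest result is Corollary 4.6 of Dubey and Huo (2026a). Shihab et al. (2026) bound the loss from a reused threshold through pointwise score changes or parameter drift, and Dubey and Huo (2026c) certify each update with fresh labels. The lower bounds of Dubey and Huo (2026b) concern training risk. Isaev et al. (2026) and Pournaderi (2026) prove lower bounds for calibrating a fixed score under covariate shift, whereas here the population is fixed and the score changes. We know of no earlier minimax rate for this problem.

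**Calibration without labels.** Yilmaz and Heckel (2022), Mazuelas (2025), Flechsig and Pilz (2025), and Siahkali et al. (2026) calibrate from unlabeled or pseudo-labeled data under other assumptions. A study of calibration leakage (arXiv:2612.27189) fits a map between two models' outputs on shared inputs. Quantile matching itself is classical equipercentile equating (Kolen and Brennan, 2014). Products of two errors are characteristic of doubly robust methods, which Yang et al. (2022) develop for conformal prediction under covariate shift. Our contribution here is the rate in the two KL errors, its optimality, and its failure under averaging.

**Sampling and compressed summaries.** Weighted forwarding is a Horvitz–Thompson (1952) estimator with a control variate, as in active inference (Zrnic and Candès, 2024). Liberty et al. (2016) show that sampling is an essentially optimal sketch for itemset frequencies. Our Lemma B.2 adapts presampling for random oracles (Unruh, 2007; Coretti et al., 2018) and uses the density-restoring partition of Göös et al. (2017).

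## 6 Discussion

**Practical takeaways.** With one scoring context, transfer the threshold through the probes after each update. With averaged scores, a substantial worst-case gain requires either a new calibration round or a summary as long as many raw examples.

**Limitations and outlook.** The hard updates depend on a large random table, so the lower bounds need not hold within a known low-dimensional model family. Probe transfer needs candidate-normalized scores and probes from the true context law. Weighted forwarding discloses private examples, so it serves mainly to show that the lower bound is tight. The rates under an unknown shift between probes and queries remain open.

## Appendix A. Proofs of the upper bounds

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): an empirical distribution function of $n$ i.i.d. samples has uniform error above $t$ with probability at most $2e^{-2nt^2}$.

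### A.1 Where two thresholded scores disagree

Put $\bar\Gamma_M=\min\{1,|\Gamma_M|\}$ and $\psi(x)=e^{-x}-1+x$. Each node's log-likelihood ratio $\Gamma$ has $\mathbb Ee^{-\Gamma}\le1$, so $\mathbb E\psi(\Gamma)\le\mathbb E\Gamma$. Convexity gives $\mathbb E\psi(\Gamma_M)\le\varepsilon_M$. Since $\psi(x)\ge x^2/3$ for $x\le1$ and $\psi(x)\ge x/3$ for $x\ge1$,
$$\mathbb E\bar\Gamma_M^2\le\mathbb E\bigl[|\Gamma_M|\bar\Gamma_M\bigr]\le3\varepsilon_M.\tag{1}$$

For real $q,q'$, write
$$d=|q-q'|,\quad \bar d=\min\{1,fd\},\quad a=F_A(q),\quad e=F_B(q')-a,\quad D=\{s_A\le q\}\,\triangle\,\{s_B\le q'\}.$$
The ranks $u=F_A(s_A)$ and $v=F_B(s_B)$ are uniform on $[0,1]$. On $D$, one score is at most $\max\{q,q'\}$ and the other exceeds $\min\{q,q'\}$. Hence, with $\Gamma^*=\max\{|\Gamma_A|,|\Gamma_B|\}$,
$$|s^\circ-q|\le d+\Gamma^*\quad\text{on }D.\tag{2}$$

**Lemma A.1.**

*(a) If $q\le q'$, then $P(s_A\le q,\ s_B>q')\le C\min\{\delta,\delta^2/\bar d\}$. The same holds with $A$ and $B$ exchanged.*

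*(b) $P(D)\le|e|+C\min\{\delta,\delta^2/\bar d\}$.*

*(c) $\mathbb E[(|u-a|+\delta)^\kappa\mathbf 1_D]\le C(\delta+|e|)^{\kappa+1}$.*

*Proof.* All claims are trivial if $\eta=1$, so assume $f^2\varepsilon_+=\eta^2$.

(a) Under (D1), let $\bar q=(q+q')/2$. The event implies $\bar q<s^\circ\le q-\Gamma_A$ or $q'-\Gamma_B<s^\circ\le\bar q$. These intervals have lengths at most $(|\Gamma_M|-d/2)_+$, for $M=A$ and $M=B$ respectively. Conditioning on $\Gamma_M$ and using $f\ge1$ bounds the probability by
$$f\sum_M\mathbb E\bigl[\bar\Gamma_M\mathbf 1\{|\Gamma_M|>d/2\}\bigr].$$
By (1), this is at most $2\sqrt3\,\eta$ and at most $12\eta^2/(fd)$.

Under (D2), put $\Xi=\min\{1,f|s_A-s_B|\}\le f(\bar\Gamma_A+\bar\Gamma_B)$, so that $\mathbb E\Xi^2\le12\delta^3$. The event implies $|s_A-q|\le\delta/f$ or $\Xi\ge\delta$, so its probability is at most $14\delta$. It also implies $\Xi\ge\bar d$, so its probability is at most $12\delta^3/\bar d^{\,2}$. The geometric mean of these bounds is $C\delta^2/\bar d$.

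(b) The two parts of $D$ have probabilities differing by $|e|$, and (a) bounds one of them.

(c) Suppose first that $e=0$. By (b), it suffices to show $\mathbb E[|u-a|^\kappa\mathbf 1_D]\le C\eta^2$.

Under (D1), (2) gives $|u-a|\le\min\{1,f(d+2\Gamma^*)\}$ on $D$. The part of $D$ with $\Gamma^*\le d$ contributes at most $3\bar d\,P(D)\le C\eta^2$. On the part with $\Gamma^*=|\Gamma_M|>d$, we have $|u-a|\le3f\bar\Gamma_M$ and $|s^\circ-q|\le2|\Gamma_M|$. By (D1) and (1), this part contributes at most $12f^2\,\mathbb E[|\Gamma_M|\bar\Gamma_M]\le36\eta^2$.

Under (D2), $|u-a|\le|u-v|$ on $D$, and $|u-F_A(s_B)|\le\Xi$. Both $v$ and $F_A(s_B)$ are nondecreasing in $s_B$, and $u$ has the same law as $v$. The rearrangement inequality therefore gives $\|v-F_A(s_B)\|_2\le\|u-F_A(s_B)\|_2$. Hence $\mathbb E|u-v|^2\le4\mathbb E\Xi^2\le48\eta^2$.

For general $e$, choose $q^*$ with $F_A(q^*)=F_B(q')$, and let $D^*$ be the disagreement set of $(q^*,q')$. It is null if $q^*$ must be infinite. The set $D\setminus D^*$ has probability at most $|e|$, and $|u-a|\le|e|$ on it. On $D^*$, use $|u-a|\le|u-F_A(q^*)|+|e|$, the case $e=0$, and $P(D^*)\le C\delta$. ∎

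Part (a) with $q=q'$ proves the upper bound of Proposition 4.1.

### A.2 Proof of Theorem 4.2

The law $\tilde P$ is the sum of $e^{-\Gamma_R}P$ and a singular part of some mass $\nu$, where
$$\nu+\mathbb E\psi(\Gamma_R)=\mathbb E\Gamma_R\le\varepsilon_-.$$
Thus $G_B$ lies within $\nu$ above a continuous function that increases from $0$ to $1-\nu$. It follows that $G_B$ matches every level in $[0,1]$ to within $2\varepsilon_-$, as Section 3.1 requires.

We have $|1-e^{-x}|\le\min\{1,|x|\}+2\psi(x)$. This is immediate for $x\ge0$, and for $x<0$ it follows from $(|x|-1)_+\le x^2/2\le\psi(x)$. Integrating $\mathbf 1\{s_B\le q'\}-\mathbf 1\{s_A\le q\}$ against $P-\tilde P$ gives
$$|e|\le|G_B(q')-G_A(q)|+2\varepsilon_-+\mathbb E[\bar\Gamma_R\mathbf 1_D].\tag{3}$$
We claim that
$$\mathbb E[\bar\Gamma_R\mathbf 1_D]\le C\Psi+C\sqrt{\varepsilon_-|e|}.\tag{4}$$
Since $C\sqrt{\varepsilon_-|e|}\le|e|/2+C^2\varepsilon_-/2$ and $\varepsilon_-\le\Psi$, the theorem follows from (3) and (4).

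Under (D2), or if $\eta=1$, Cauchy–Schwarz and Lemma A.1(b) bound the left side of (4) by $\sqrt{3\varepsilon_-(|e|+C\delta)}$, which suffices.

Now assume (D1) and $\eta<1$. By (2), each point of $D$ has $|s^\circ-q|\le2d$, or has $|s^\circ-q|\le2|\Gamma_M|$ for some $M$. For the first part, (D1) and (1) give
$$\mathbb E\bigl[\bar\Gamma_R^2\mathbf 1\{|s^\circ-q|\le2d\}\bigr]\le12\varepsilon_-\bar d.$$
By Cauchy–Schwarz and Lemma A.1(b), this part contributes at most $C\sqrt{\varepsilon_-(|e|+\eta^2)}$.

For the other parts, put $\rho=\sqrt{\varepsilon_+/\varepsilon_-}$. Splitting on whether $|\Gamma_M|\le\rho\bar\Gamma_R$ gives
$$\bar\Gamma_R\mathbf 1\{|s^\circ-q|\le2|\Gamma_M|\}\le\bar\Gamma_R\mathbf 1\{|s^\circ-q|\le2\rho\bar\Gamma_R\}+\rho^{-1}|\Gamma_M|\,\mathbf 1\{|s^\circ-q|\le2|\Gamma_M|\}.$$
Each term on the right involves only one model, so (D1) applies to it. The two conditional probabilities are at most $4f\rho\bar\Gamma_R$ and $4f\bar\Gamma_M$. By (1), the expectation is at most $12f\rho\varepsilon_-+12f\varepsilon_+/\rho=24\Psi$. This proves (4). ∎

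### A.3 Upper bound in Theorem 4.3

We show that weighted forwarding has error at most $C\sigma$. If $\sigma>\delta/10$, this follows from Lemma A.1(a) and DKW. Assume $\sigma\le\delta/10$, so that $10\le r/\delta\le\sqrt k$.

Let $\zeta=\sup|\hat F_A-F_A|$ and $a=F_A(q)$. Then $\mathbb E\zeta^2\le C/n\le C\sigma^2$ and $|a-(1-\alpha)|\le\zeta$. In Steps 1–3, condition on a first half with $\zeta\le\delta/4$. Then $\Delta_j$ is within $\delta/2$ of $|u_j-a|$, where $u_j=F_A(s_{A,j})$.

*Step 1: budget.* The expected number of selected examples is at most
$$\frac{k\delta^{\kappa-1}}{32\Lambda}\cdot2^{\kappa+1}\int_0^{\min\{1,2r\}}\frac{dx}{(x+\delta)^\kappa}\le\frac k4 .$$
Indeed, the integral is at most $\Lambda$ for $\kappa=1$, since $2r/\delta\le k$, and at most $1/\delta$ for $\kappa=2$. By Chebyshev's inequality, more than $k/2$ are selected with probability at most $4/k\le4\sigma^2/\delta^2$. For the analysis, define $\hat F_B$ and $\tilde q$ on this event too.

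*Step 2: pointwise error.* Fix $x$ with $|F_B(x)-a|\le2\delta$, and let $D$ be the disagreement set of $(q,x)$. By Lemma A.1(c) and Markov's inequality, the bias of $\hat F_B(x)$ is at most
$$P(D,\ \Delta>r)\le C\delta^{\kappa+1}/r^\kappa\le C\sigma .$$
By the same lemma, its variance is at most
$$\frac2{n'}\Bigl(1+\mathbb E\frac{\mathbf 1_D\mathbf 1\{p>0\}}p\Bigr)\le\frac Cn+\frac{C\Lambda\,\delta^{\kappa+1}}{k\,\delta^{\kappa-1}}\le C\sigma^2 .$$

*Step 3: inversion.* Let $\tilde e=|F_B(\tilde q)-(1-\alpha)|$ and $0<z\le\delta$. By monotonicity, $\tilde e>z$ forces $|\hat F_B(x)-F_B(x)|\ge z$ at one of two fixed points with $F_B(x)=1-\alpha\pm z$. Thus $\Pr(\tilde e>z)\le C\sigma^2/z^2$. Integrating gives $\mathbb E\min\{\tilde e,\delta\}\le C\sigma$.

*Step 4: projection.* Call an outcome bad if $\zeta>\delta/4$, too many examples are selected, or $\tilde e>\delta$. This has probability at most $C\sigma^2/\delta^2=C\sigma/r$.

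The final error is always at most $Cr+\zeta$. This is trivial if $r\ge1$. Otherwise it follows from $|F_B(\hat q)-F_B(q)|\le r$ and $|F_B(q)-a|\le C\delta$. Bad outcomes therefore contribute at most $C\sigma$.

For $r<1$, Lemma A.1(a) gives $F_B(q+r/f)\ge a-C\sigma$ and $F_B(q-r/f)\le a+C\sigma$. So projection adds at most $\zeta+C\sigma$ to $\tilde e$, and the remaining outcomes also contribute at most $C\sigma$. This proves the bound for $K\ge2$.

For $K=1$, two more rules are available. Transferring the empirical old quantile has error at most $C(n^{-1/2}+\Psi)$, by Theorem 4.2 and DKW. Choosing $\hat q$ with $|G_B(\hat q)-(1-\alpha)|\le2\varepsilon_-$ has error at most $C\sqrt{\varepsilon_-}$, by Pinsker's inequality. The smallest of the three bounds is at most $C\mathcal R$. ∎

## Appendix B. Proofs of the lower bounds

Assume (L). Let $c_0>0$ be sufficiently small in terms of $\alpha$. Put $\omega=\sqrt{\varepsilon_-}$ if $K=1$ and $\omega=1$ if $K\ge2$.

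### B.1 A family of instances

**Contexts and labels.** The context $X=(U,g,W,Z)$ has independent uniform components
$$U\in[-2/f,2/f],\qquad g\in\{\pm1\},\qquad W\in[N],\qquad Z\in\mathbb G=\{0,1\}^s .$$
The label is $Y=(y_0,y_1,y_2)\in\{\pm1\}^3$. Only $U$ is public, and $\log_2N=\ell-s-4$.

A table $H:[N]\to\mathbb G$ defines the hidden feature $\xi=Z\oplus H(W)$. For every $H$, this feature is uniform and independent of $(U,g,W)$. Let $h:\mathbb G\to\{-1,0,1\}$ take each of the values $\pm1$ on a fraction $\pi/2$ of $\mathbb G$. Put
$$S=-\log\frac{1/2+y_0U}{4},\qquad T=gy_1,\qquad V=h(\xi)\,y_2 .$$
For $\theta=\pm1$, the true answer law is
$$P_\theta(Y\mid X)=e^{-S}\,(1+T/2)\,\bigl(1+\beta_\theta(S,T)\,V\bigr),$$
where $\beta_\theta$ is specified below and satisfies $|\beta_\theta|\le1/2$.

Summing over $y_2$ shows that $S$ and $T$ are independent, with $P(T=-1)=1/4$. The density of $S$ is $\phi(x)=8fe^{-2x}$ on an interval of length at most $\log(11/9)<0.21$. On that interval, $f/10\le\phi\le f/6$. Let $\Phi$ be the distribution function of $S$, and define $x_0$ by $\Phi(x_0)=1-4\alpha$.

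Take $0<t\le c_0/f$ and $0<\gamma\le2c_0$. For small $c_0$, the window $[x_0-3t,x_0+3t]$ lies inside the support of $S$. Let $\chi(S)$ be either identically one or the indicator of this window. Put $J=(x_0+t/16,\ x_0+t/8]$.

**Models.** Set $\tau_B=t$ and, unless stated otherwise, $\tau_A=0$.

- If $K=1$, model $M$ predicts $e^{-S}(1+T/2)(1+\tau_M\chi V)$.
- If $K\ge2$, then $\lceil K/2\rceil$ nodes see $(U,W,Z)$ and predict $e^{-S}(1+\tau_M\chi V)$. The others see $(U,g)$ and predict $e^{-S}(1+T/2)$.

In both cases there are $\lambda,\lambda'\in[1/3,1]$ with
$$s_M=S-\lambda'\log(1+T/2)-\lambda\log(1+\tau_M\chi V).$$

**Truth.** Let $\tau^\circ$ be the parameter of the better model, and set $\beta_\theta=\chi\cdot(\tau^\circ+\gamma\Sigma_\theta)$, where:

- if $K=1$, then $\Sigma_\theta=\theta$ for $S\in J$ and $\Sigma_\theta=\operatorname{sign}(\Phi(S)-1/2)$ otherwise;
- if $K\ge2$, then $\Sigma_\theta=\theta\mathbf 1_J(S)$ for $T=-1$ and $\Sigma_\theta=-\theta\mathbf 1_J(S)/3$ for $T=1$.

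For $K\ge2$, averaging over $g$ cancels $\Sigma_\theta$, and averaging over $\xi$ cancels $V$. The better model is therefore exact for both views.

**KL errors.** Two signs with means $\beta,\tau\in[-0.7,0.7]$ have KL divergence at most $(\beta-\tau)^2/(1-\tau^2)\le2(\beta-\tau)^2$. Hence
$$\mathbb E\Gamma_M\le2\pi P(\chi=1)\bigl(|\tau_M-\tau^\circ|+\gamma\mathbf 1\{K=1\}\bigr)^2.$$
Both KL constraints therefore hold if
$$\pi P(\chi=1)(\tau_B-\tau_A)^2\le c_0^2\varepsilon_+\quad\text{and}\quad\pi P(\chi=1)\gamma^2\le c_0^2\omega^2.\tag{5}$$

**Densities.** Each probability $P(V=v\mid S,T)$ varies by a factor of at most $3$. So $S$ has density at most $f/2$ given $(T,V)$. Given $(T,V)$, the difference $s_M-S$ takes at most two values, so (D2) holds.

If $\chi\equiv1$, then (D1) holds too. For $K\ge2$, the variables $\Gamma_M$ and $s^\circ-S$ are functions of $(T,V)$. For $K=1$, they are functions of $(T,V,\Sigma_\theta)$, and $(T,V)$ is independent of $S$ given $\Sigma_\theta$. Each sign of $\Sigma_\theta$ has probability at least $1/4$, so the conditional density of $S$ is at most $4f/6$.

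**Lemma B.1 (No threshold suits both truths).** *The coverage function $F_\theta$ of model $B$ under $P_\theta$ does not depend on $H$. For every $q\in[-\infty,\infty]$,*
$$|F_+(q)-(1-\alpha)|+|F_-(q)-(1-\alpha)|\ge ft\pi\gamma/640 .$$

*Proof.* The law of $(S,T,V)$ does not involve $H$. Put $x=q-\lambda'\log2$ and $a_\pm=\lambda\log(1\pm t)$. Then $t/4\le a_+\le t$ and $t/3\le-a_-\le2t$.

Suppose $|x-x_0|\le t/8$. Every example with $T=1$ is covered, because $\lambda'\log3>0.36$. Outside the window, a shift by $a_\pm$ does not affect whether an example is covered. Hence, for either choice of $\chi$,
$$4F_\theta(q)-3=(1-\pi)\Phi(x)+\frac\pi2\bigl[\Phi(x+a_+)+\Phi(x+a_-)\bigr]+\frac\pi2\int_{x+a_-}^{x+a_+}\beta_\theta(z,-1)\,\phi(z)\,dz .\tag{6}$$
The interval of integration contains $J$. So $F_+(q)-F_-(q)=\pi\gamma P(S\in J)/4\ge ft\pi\gamma/640$.

Since $|a_++a_-|\le2t^2$ and $|\phi'|\le f/3$, the right side of (6) is within $Cft(t+\gamma)\le ft/160$ of $\Phi(x)$. Also $|\Phi(x_0\pm t/8)-\Phi(x_0)|\ge ft/80$. Thus both coverages exceed $1-\alpha$ by at least $ft/640$ at $x=x_0+t/8$, and both fall short by at least that amount at $x=x_0-t/8$. Monotonicity handles all remaining $q$. ∎

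### B.2 What a summary reveals about the hidden feature

**Lemma B.2 (Simulation).** *Let $(O_j,\xi_j)_{j\le n}$ be i.i.d. Suppose that, given $O_j$, the variable $\xi_j\in\mathbb G$ has a density $L_j\le2$ relative to the uniform law. Let $W\in[N]^n$ and $H:[N]\to\mathbb G$ be uniform and independent of each other and of these pairs, with $N\ge256n^2$. Put $Z_j=\xi_j\oplus H(W_j)$, and let $\Pi=\mathrm{enc}(O,Z,W)$ take at most $2^{B_{\rm cal}}$ values.*

*There is a randomized simulator, depending on $\mathrm{enc}$ but not on the law of $(O,\xi)$, that reads $O$, chooses $I\subseteq[n]$, reads $\xi_I$, and outputs $(O,\Pi',H')$ within total variation $0.05$ of $(O,\Pi,H)$. Moreover,*
$$\mathbb E\bigl[|I|\bigm|O\bigr]\le\frac{B_{\rm cal}+2}{\log_2\bigl(N/(128n^2)\bigr)} .$$

*Proof.* Put $\vartheta=1/(128n^2)$. Let $\Omega\subseteq[N]^n$ be the set of tuples with distinct entries. Taking $W$ uniform on $\Omega$ costs at most $n^2/(2N)\le1/512$ in total variation, and we do so.

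*Step 1: partition.* Fix values of $O$, $Z$, and the message. Let $\mathcal Q$ be the set of $w\in\Omega$ that produce this message. Choose a maximal $I$ for which some value $w_I$ is shared by at least a fraction $\vartheta^{|I|}$ of $\mathcal Q$; the empty set qualifies. Remove the tuples with this value from $\mathcal Q$, call them a *cell*, and repeat until $\mathcal Q$ is empty. By maximality, a uniform element $W$ of a cell satisfies
$$\Pr(W_{I'}=w_{I'})\le\vartheta^{|I'|}\quad\text{for all }I'\subseteq[n]\setminus I\text{ and all }w_{I'}.\tag{7}$$

*Step 2: size of $I$.* Just before a cell is removed, $\vartheta^{|I|}|\mathcal Q|\le N^{n-|I|}$. Hence
$$|I|\log_2(\vartheta N)\le\log_2(N^n/|\mathcal Q|).$$
For each message, at most $x$ tuples are removed at times when $|\mathcal Q|\le x$. So, for the cell of a uniform $W\in\Omega$, we have $\Pr(|\mathcal Q|\le x)\le2^{B_{\rm cal}}x/|\Omega|$. Integrating this tail gives
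$$\mathbb E\log_2(N^n/|\mathcal Q|)\le B_{\rm cal}+1/\log2+\log_2(512/511)\le B_{\rm cal}+2 .$$

*Step 3: simulator.* Draw $Z'\in\mathbb G^n$ and $W'\in\Omega$ uniformly. Set $\Pi'=\mathrm{enc}(O,Z',W')$, and take $I$ from the cell of $W'$. Draw $H'$ uniformly subject to $H'(W'_j)=\xi_j\oplus Z'_j$ for $j\in I$.

*Step 4: comparison.* Fix $O$, and use independent uniform $(Z,W,H)$ as the reference law. The real law has density $\prod_jL_j(Z_j\oplus H(W_j))$. The simulated law has the same product restricted to $j\in I$.

Replace $W$ by its cell, which together with $(O,Z)$ determines the message. The two densities become $L_IL_*$ and $L_I$. Here $L_I$ is the product over $I$, and $L_*$ is the average over the cell of the product over $[n]\setminus I$.

Fix $Z$ and the cell. Since tuples have distinct entries, $L_I$ and $L_*$ depend on disjoint parts of $H$, and each has mean one. The total variation is therefore the average over $Z$ and the cell of $\frac12\mathbb E_H|L_*-1|$.

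To bound $\mathbb E_HL_*^2$, take independent uniform elements $W,\tilde W$ of the cell. Each table entry they share outside $I$ contributes a factor of at most $2$, and every other entry contributes $1$. By (7),
$$\mathbb E_HL_*^2\le\sum_{I'\subseteq[n]\setminus I}\Pr\bigl(\tilde W_j\in\{W_1,\dots,W_n\}\text{ for all }j\in I'\bigr)\le(1+n\vartheta)^n\le e^{1/128}.$$
The total error is at most $\frac12\sqrt{e^{1/128}-1}+1/512<0.05$. ∎

### B.3 Lower bound in Theorem 4.3

In the family of B.1, let $O=(U,g,Y)$. Its law does not depend on $\theta,t,\gamma,\pi$, or $H$. Given $O$, the feature $\xi$ has density $1+\beta_\theta y_2h(\xi)\in[1/2,3/2]$. Bounding KL by the chi-squared divergence gives
$$\mathrm{KL}\bigl(P_+(\xi\mid O)\,\|\,P_-(\xi\mid O)\bigr)\le8\pi\gamma^2\,\mathbf 1_J(S).\tag{8}$$

Suppose the laws of everything the hub sees under $\theta=\pm1$ are within total variation $1/2$. Integrating Lemma B.1 against their common part gives
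$$\mathcal E\ge ft\pi\gamma/2560.\tag{9}$$
We may take $H$ random here, since some fixed table attains at least the average error.

*Step 1: the sampling term.* Take $s=1$, $\pi=1$, $\chi\equiv1$, $\tau_A=\tau_B=t=c_0/f$, and $\gamma=c_0\min\{\omega,n^{-1/2}\}$. Then (5) and (D1) hold. For fixed $H$, (8) bounds the divergence between the full samples by $8c_0^2$. Pinsker's inequality and (9) give
$$\mathcal E\ge c\min\{\omega,n^{-1/2}\}.\tag{10}$$

*Step 2: reduction to selected examples.* From now on $\tau_A=0$, $H$ is uniform, and $s\le1+\frac14\log_2n$. By (L),
$$\log_2\bigl(N/(128n^2)\bigr)\ge\ell-12-\tfrac94\log_2n\ge\ell/4 .$$
The context law, the views, and model $A$ do not depend on $\theta,t,\gamma,\pi$, or $H$, so neither does the protocol. Given its random seed, the transcript $\Pi$ is a function of the sample $(O,Z,W)$. The public parts and old scores are functions of $O$. For fixed $t,h,\chi$, model $B$ is a function of $H$. The output is therefore a function of $(O,\Pi,H)$ and the seed.

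Apply Lemma B.2 given the seed. It yields a set $I$ with $\mathbb E|I|\le4k$, and the joint law of $(O,I)$ does not depend on $\theta,t,\gamma,\pi$. Only the values $\xi_I$ read by the simulator carry information about $\theta$. By (8) and the chain rule, the two simulated laws have divergence at most
$$8\pi\gamma^2\;\mathbb E\,\#\{j\in I:S_j\in J\}.\tag{11}$$
If (11) is at most $128c_0^2$, the real laws are within total variation $0.1+8c_0\le1/2$, and (9) applies.

*Step 3: condition (D2).* Take $s=1$, $\pi=1$, the window indicator for $\chi$, and
$$t=c_0\delta/f,\qquad\gamma=c_0\min\{\omega/\sqrt\delta,\ k^{-1/2}\}.$$
Since $P(\chi=1)\le ft\le\delta$ and $\delta^3\le f^2\varepsilon_+$, condition (5) holds. Expression (11) is at most $32c_0^2$. Hence
$$\mathcal E\ge c\min\{\eta^{1/3}\omega,\ \delta/\sqrt k\}.\tag{12}$$

*Step 4: condition (D1).* We show that
$$\mathcal E\ge c\,\eta\min\{\omega,\sqrt{\Lambda/k}\}.\tag{13}$$
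If $\eta<n^{-1/2}$, this follows from (10). Otherwise let $i^*$ be the largest integer with $16^{i^*}\le\min\{k,1/\eta\}$. Then $\Lambda\le4(i^*+1)$, and $s=2i^*+1$ satisfies $s\le1+\frac14\log_2n$. Take $\chi\equiv1$ and, for $0\le i\le i^*$,
$$\pi_i=4^{-i},\qquad t_i=c_02^i\eta/f,\qquad\gamma_i=c_02^i\min\{\omega,\sqrt{\Lambda/k}\}.$$
These choices satisfy (5) and $t_i\le c_0/f$. They also satisfy $\gamma_i\le2c_0$, because $2^i\le k^{1/4}$ and $\log(2+k)\le2\sqrt k$.

The intervals $J_i=(x_0+t_i/16,\ x_0+t_i/8]$ are disjoint, and the law of $(O,I)$ is the same for every $i$. So some $i$ has
$$\mathbb E\,\#\{j\in I:S_j\in J_i\}\le\frac{4k}{i^*+1}\le\frac{16k}\Lambda .$$
For this $i$, expression (11) is at most $128c_0^2$. Since $ft_i\pi_i\gamma_i=c_0^2\eta\min\{\omega,\sqrt{\Lambda/k}\}$, (9) gives (13).

Combining (10) with (12) or (13) proves the theorem. For $K\ge2$, use $\omega=1$ and $\Lambda/k\le\log3$ to remove the minima. ∎

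### B.4 Lower bound in Proposition 4.1

In the family of B.1, set $\beta_\theta=\tau_A=\tau_B=0$, so that both models are exact. Take $t=c_0\delta/f$, with $\chi\equiv1$ under (D1) and the window indicator under (D2). Leave the better model unchanged. In the other, replace the factor $1+T/2$ by $1+(1/2\pm t\chi)T$, with the plus sign if that model is $B$ and the minus sign if it is $A$.

Its KL error is at most $2t^2P(\chi=1)\le\varepsilon_+$. The density conditions follow by conditioning on $T$, as in B.1. On $\{T=-1,\chi=1\}$, the difference $s_B-s_A$ is a constant in $[t/2,3t]$.

Let $q$ be the value of $s_A$ at $S=x_0$ and $T=-1$. Model $A$ covers exactly $\{T=1\}\cup\{S\le x_0\}$, which has probability $1-\alpha$. Model $B$ covers a subset of this event that omits $\{T=-1,\ x_0-t/2<S\le x_0\}$. The loss is at least $ft/80=c_0\delta/80$. ∎
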